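# Conditions for the Spherical Equivalency of Aircraft Longitudinal Dynamics through Stall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical equivalency is a change of the thrust input that turns the velocity dynamics of an aircraft into those of a sphere. No change of inputs can achieve this once stall creates additional equilibrium orientations. We ask whether a change of state can. We consider planar flight with steady aerodynamics, constant wind, and unconstrained thrust and angular velocity. If the normal force coefficient has exactly two zeros, both simple, then a single $C^1$ feedback transformation embeds the dynamics into those of a sphere on the complement of a compact set. Under explicit further conditions on $c_D+c_L\cot\alpha$, which allow stall, this set is one closed curve of steady descents. For a published NACA 0021 model, modified by less than $10^{-6}$, the curve lies within $17^\circ$ of vertical descent, and no equivalence exists on the whole state space. For arbitrary smooth coefficients, local equivalence can fail only at equilibria with an uncontrollable linearization. Their air velocity lies within $\arcsin(1/3)$ of the vertical, and this bound on their location is sharp.

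## I. Introduction

A sphere is the easiest body to fly. The air pushes on it in the same way however it is turned, so a controller can compute the force it needs and point the thrust accordingly. This is the vectored-thrust paradigm [3]. A wing is harder, because turning the thrust also changes the force to be balanced.

Pucci [1], and Pucci, Hamel, Morin and Samson [2], found that some lifting bodies become spheres after a change of the thrust input. With the thrust along the zero-lift line, it suffices that $c_D+c_L\cot\alpha$ be constant, and [1, Lemma 2] characterizes all the planar cases. Stall is outside this class. In level flight, the NACA 0021 airfoil has three equilibrium angles of attack over a range of speeds [1, Sec. IV]. At the folds bounding this range the transformed force vanishes, and the local results of [1] no longer apply.

Later full-envelope designs adopt simplified aerodynamic models [4], [5], or use the position as a flat output [6], [7]. In [6] the coefficients are general, but the attitude is recovered from the force balance, which is the equation that folds at stall.

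These approaches keep the velocity of the center of mass as the quantity to be steered. The number of equilibrium orientations at a given velocity is then an invariant. This suggests the following question.

*Is a stalling wing a sphere in some other velocity variable?*

We show that the answer is yes outside a compact set, provided that the normal force coefficient has just two zeros, both simple (Theorem 2). Under further explicit conditions the exceptional set is a closed curve of steep steady descents (Theorem 3). One transformation then covers all remaining speeds and orientations, including hover and the stall folds. In particular, the condition that $c_D+c_L\cot\alpha$ be constant is replaced by its positivity in Theorem 2, and by bounds on its variation in Theorem 3.

The tools come from contact geometry. Respondek and Zhitomirskii [8], [9] classified two-input systems on three-manifolds *locally*. The reduction to a contact vector field and the local normal form in Theorem 1 ii) are known in that setting, and we prove them only because our field is not smooth at hover. Theorem 2 uses Gray's stability argument in the translation-invariant form due to Giroux [10], [11]. To our knowledge, the global equivalence, the determination of its exceptional set, and the bound $\arcsin(1/3)$ are new. The invariant manifolds studied in [12] belong to a different flow, that of a glider at fixed pitch.

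Section II states the model and the problem. Sections III and IV treat local and global equivalency. Section V checks the assumptions for NACA 0021, and Section VI gives a consequence for transition maneuvers. All proofs are collected in the Appendix.

## II. Background

### A. Notation

- Vectors have a horizontal and an upward component. Gravity is $\vec g=(0,-g)$, with $g>0$.
- $n(\theta)=(\sin\theta,\cos\theta)$ and $j(\theta)=(\cos\theta,-\sin\theta)$. The thrust axis is $n(\theta)$.
- The wind is constant, and $v=r\,n(\gamma)$, with $r=|v|$, is the air velocity. Thus $\gamma=\pi$ is vertical descent.
- The angle of attack $\alpha=\gamma-\theta$ is measured from the thrust axis. This absorbs the thrust offset $\delta$ of [1].
- The body components of $v$ are $u=v\cdot n(\theta)=r\cos\alpha$ and $w=v\cdot j(\theta)=r\sin\alpha$.
- The state is $q=(v,\theta)\in M:=\mathbb R^2\times\mathbb S^1$. We also use $(u,w,\theta)$ as coordinates.

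### B. Equations of motion

We use the model of [1], with forces per unit mass and the length unit chosen so that its aerodynamic constant $k_a/m$ equals one:

$$\dot v=\vec g-r^2\big[c_D(\alpha)\,n(\gamma)+c_L(\alpha)\,j(\gamma)\big]+T\,n(\theta),\qquad \dot\theta=\omega. \tag{1}$$

The inputs $(T,\omega)$ range over $\mathbb R^2$. The coefficients are smooth and $2\pi$-periodic, and $c_D>0$. Define the *normal force coefficient* $h$ and the normal force $N$ by

$$h:=c_L\cos\alpha+c_D\sin\alpha,\qquad N(u,w):=r^2h(\alpha).$$

The function $N$ has a Lipschitz gradient, is smooth away from the origin, and satisfies $uN_u+wN_w=2N$.

The inputs assign $\dot u$ and $\dot\theta$ freely, so System (1) amounts to the single constraint

$$\dot w+u\dot\theta=H,\qquad H:=g\sin\theta-N(u,w). \tag{2}$$

Set $\eta:=dw+u\,d\theta$ and $\xi:=\ker\eta$. The admissible state derivatives form the affine plane $\{\eta(\dot q)=H(q)\}$. Since $\eta\wedge d\eta\ne0$, the form $\eta$ is a contact form. The equilibria, or *trims*, are the states with $H=0$.

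### C. Problem statement and preliminary definitions

Fix any $c>0$. The *sphere* is the system

$$\dot W=f(W)+\tau\,n(\vartheta),\qquad f(W):=\vec g-c|W|W, \tag{3}$$

with inputs $\tau$ and $\dot\vartheta$. It is System (1) with $h=c\sin\alpha$. The only zero of $f$ is the terminal velocity $W_\infty$.

**Definition 1.** A *spherical equivalence* on an open set $U\subset M$ is a $C^1$ diffeomorphism $\Phi:(v,\theta)\mapsto(W,\vartheta)$ from $U$ onto an open subset of $M$, whose differential maps the admissible planes of (1) onto those of (3).

In other words, $\Phi$ and a continuous, invertible, affine change of inputs turn (1) into (3) exactly, with the same time variable. The transformations of [1], [2] have $\Phi=\mathrm{id}$. We do not require $\Phi$ to be onto $M$.

## III. Local Spherical Equivalency

Consider the *characteristic field* $X$ of System (1):

$$\dot\theta=-N_u,\qquad \dot u=-g\cos\theta-uN_w,\qquad \dot w=H+uN_u. \tag{4}$$

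Direct differentiation gives

$$\eta(X)=H,\qquad \iota_Xd\eta=-dH-N_w\,\eta,\qquad XH=-N_wH. \tag{5}$$

Hence the admissible plane is $X+\xi$, and $X$ is the contact vector field with Hamiltonian $H$ [11, Sec. 2.3]. For $r>0$, Eq. (4) reads

$$\begin{aligned}
\dot r&=-g\cos\gamma-r^2(h\sin\alpha+h'\cos\alpha),\\
\dot\gamma&=\frac gr\sin\gamma-r(h\cos\alpha-h'\sin\alpha),\\
\dot\alpha&=\frac gr\sin\gamma+rh\cos\alpha.
\end{aligned}\tag{6}$$

The two expressions in parentheses are the modified drag and lift coefficients of [1, Sec. V]. Thus the transformed force $\vec F_p$ of that paper is the velocity component of $X$. The remaining component, $\dot\theta=-N_u$, is what allows us to pass the folds.

From now on, *orbit* means orbit of $X$, and $\phi^t$ denotes its flow.

**Lemma 1.** *The following hold.*

*i) The flow is $C^1$ in $(t,q)$ and preserves $\xi$.*

*ii) A $C^1$ diffeomorphism is a spherical equivalence if and only if it preserves $\xi$ and carries $X$ to the characteristic field $\bar X$ of the sphere.*

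*iii) Let $\Sigma$ be a smooth surface transverse to $X$. Then $F(x,t):=\phi^t(x)$, $x\in\Sigma$, is a local diffeomorphism carrying $\partial_t$ to $X$ and $\ker\lambda$ to $\xi$, where*

$$\lambda:=\eta|_\Sigma+H|_\Sigma\,dt$$

*is a contact form on $\Sigma\times\mathbb R$.*

**Theorem 1.** *Let the coefficients be arbitrary, and let $q\in M$.*

*i) $X(q)=0$ if and only if $q$ is a trim whose linearization is not controllable.*

*ii) If $X(q)\ne0$, a spherical equivalence exists near $q$.*

*iii) If $X(q)=0$, then $v\ne0$ and $|\sin\gamma|\le1/3$. Equality occurs for suitable coefficients.*

For constant reference velocities, item i) turns the sufficient condition $\vec F_p\ne0$ of [1, Theorem 3] into an exact one. By item iii), every trim more than $\arcsin(1/3)\approx19.47^\circ$ away from the vertical has a controllable linearization, however abrupt the stall. The trigonometric relation behind this bound is the one that gives the half-angle of Kelvin's ship wake [13].

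## IV. Global Spherical Equivalency

### A. Equivalency outside a compact set

Local equivalences need not fit together. Their patching is governed by the set

$$A:=\{q\in M:\ \phi^t(q)\text{ exists and remains bounded for all }t\le0\}.$$

**Assumption 1.** The function $h$ has exactly two zeros on $\mathbb S^1$, and both are simple.

This says that the aerodynamic force is parallel to the thrust axis for just two flow directions. It requires no symmetry and puts no bound on the slope of $h$.

**Theorem 2.** *Under Assumption 1, the set $A$ is compact and invariant, and there is a spherical equivalence $\Phi$ on all of $M\setminus A$. Its image does not meet $\{W=W_\infty\}$.*

At a trim of the sphere with $W\ne W_\infty$, the thrust axis is parallel to $f(W)\neq0$. Hence each value of $W$ corresponds to at most two trims of $M\setminus A$, and their orientations $\vartheta$ are opposite. Trims that share a physical velocity are separated by the new variables.

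### B. The exceptional set

Theorem 2 alone does not exclude hover or cruise from $A$. To locate $A$, suppose that $c_L(0)=c_L(\pi)=0$, so that the thrust is along the zero-lift line. Then

$$k:=c_D+c_L\cot\alpha$$

extends to a smooth function, and $h=k\sin\alpha$.

**Assumption 2.** One has $c_L(0)=c_L(\pi)=0$, $k>0$ and $k'(\pm\pi/2)=0$. Moreover, the smooth function $\mu:=\tan\alpha\;k'/k$ satisfies

$$\mu<1,\qquad \Delta:=\max_{Q}\int_Q|\mu|\,d\alpha<\frac\pi2,$$

where $Q$ ranges over the four quadrants delimited by the multiples of $\pi/2$.

Assumption 2 implies Assumption 1. The condition $k'(\pm\pi/2)=0$ holds for the bisymmetric shapes of [1], and for any model in which $k$ is constant near broadside. The inequality $\mu<1$ says that $|N|$ increases with the axial speed $|u|$ at fixed cross-flow $w\neq0$. Stall makes $\mu$ negative, and only its integral is restricted in that direction.

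**Theorem 3.** *Under Assumption 2:*

*i) at every point of $A$, the air velocity is nonzero and makes an angle of at most $\Delta$ with the downward vertical;*

*ii) every point of $A$ is a trim;*

*iii) $A$ is a simple closed curve, made of four orbits and the four zeros of $X$. These zeros are the states $q_\alpha$ given by*

$$\gamma=\pi,\qquad r=\sqrt{g/k(\alpha)},\qquad \alpha\in\{0,\ \pi,\ \pm\pi/2\}.$$

*In particular, one spherical equivalence is defined on the whole complement of this curve.*

For constant $k$ we have $\Delta=0$, and $A$ is the circle of all orientations at the terminal velocity. This is the constant velocity that the controller of [1] must exclude. Under Assumption 2, stall only bends this circle.

**Remark.** If $h$ is perturbed slightly in the $C^1$ norm, Theorem 2 still applies and the new set $A$ lies in any prescribed neighborhood of the curve. Indeed, the trapping region in the proof of Theorem 2 persists, and a limit of complete orbits in that region is a complete bounded orbit.

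### C. Obstructions

The exceptional set cannot in general be dropped, and the result is specific to planar flight.

**Proposition 1.** *i) Under Assumption 2, suppose that a spherical equivalence is defined on an open set containing the four states $q_\alpha$. Then*

$$k(0)=k(\pi)=k(\pm\pi/2)=c,\qquad \mu(\pm\pi/2)=0.$$

*ii) Consider the three-dimensional axisymmetric model of [2], with state $(v,n)\in\mathbb R^3\times\mathbb S^2$, free thrust and free $\dot n$. Its aerodynamic force equals $-k(\alpha)|v|v$ modulo $n$. If a $C^2$ feedback equivalence with a sphere exists near a state with $v\times n\ne0$, then $k$ is constant near the corresponding $\alpha$.*

Item ii) is an instance of Bäcklund's principle that, with several dependent variables, contact transformations are point transformations [14].

## V. A Case Study: The NACA 0021 Airfoil

Take the model of [1, Sec. V-B] identified at Reynolds number $160\cdot10^3$, with the thrust along the zero-lift line. It blends a small-angle model and a large-angle model through the weights

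$$\sigma_i(\alpha)=\frac{1+\tanh(b_i(\bar\alpha^2-\alpha^2))}{1+\tanh(b_i\bar\alpha^2)},\qquad b_L=28,\quad b_D=167,\quad \bar\alpha=\frac{11\pi}{180},$$

for $\alpha\in[-\pi,\pi)$. Substituting its parameters $(c_0,c_1,c_2,c_3)=(0.014,0.95,5.5,0.3)$ gives

$$k=1.914+\sigma_L(3.6+B)-\sigma_DB,\qquad B:=\sin^2\alpha\left(1.9-\frac{1.65}{5.2\cos^2\alpha+0.3}\right). \tag{7}$$

These weights are not smooth as periodic functions. We therefore multiply both by a smooth even cutoff that is nonincreasing in $|\alpha|$, equals one for $|\alpha|\le35^\circ$, and vanishes for $|\alpha|\ge40^\circ$. This changes $c_L$ and $c_D$ by less than $10^{-6}$.

**Proposition 2.** *This model satisfies Assumption 2 with $\Delta<17^\circ$. It has three level-flight trims with $\alpha\in(0,\pi/2)$ over a range of speeds, and it admits no spherical equivalence on all of $M$.*

The airfoil used in [1] to exhibit the stall folds is therefore exactly equivalent to a sphere outside one curve of near-vertical descents.

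## VI. Control Design

Let $W_r(t)$ be a reference for (3) along which $\dot W_r-f(W_r)\ne0$. Define $\tau$ and $\vartheta_d$, on the branch continuing the reference orientation, and the angular velocity by the vectored-thrust law (compare [2], [3])

$$\tau\,n(\vartheta_d)=\dot W_r-(W-W_r)-f(W),\qquad \dot\vartheta=\dot\vartheta_d-(\vartheta-\vartheta_d). \tag{8}$$

**Proposition 3.** *Under Assumption 1, let $q_e:[0,1]\to M\setminus A$ be a continuous path of trims, with trim thrust $T_e$. For every $\varepsilon>0$ there are $t_1>0$ and a $C^1$ solution $q_r$ of (1), with continuous inputs, such that:*

*i) $q_r=q_e(0)$ for $t\le0$, and $q_r=q_e(1)$ for $t\ge t_1$;*

*ii) on $[0,t_1]$, the triple $(q_r,T,\omega)$ is within $\varepsilon$ of $(q_e(t/t_1),T_e(t/t_1),0)$;*

*iii) the law (8), applied in the variables $\Phi$, is well defined near $q_r$ and makes it locally exponentially stable.*

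Under Assumption 2, this applies to the level-flight trims

$$\gamma=\frac\pi2,\qquad r^2=\frac{g\cot\alpha}{k(\alpha)},\qquad T_e=\frac{g\,c_D(\alpha)}{h(\alpha)}>0,\qquad 0<\alpha\le\frac\pi2. \tag{9}$$

They join hover to any cruise speed. A single law thus flies transitions in either direction through the folds, with positive thrust near the reference and no switching. This is consistent with the non-trackability of a slow speed ramp found in [1, Sec. IV-A], since the speed along (9) is not monotone.

## VII. Conclusions

In the planar model, the stall folds are singularities of the choice of velocity variable. Under Assumption 2, one change of state and inputs removes them, and it is defined everywhere except on a curve of steady descents. For arbitrary coefficients, local obstructions are confined to a universal wedge around the vertical.

The result concerns the velocity dynamics only, since $W$ is not the derivative of the physical position. The transformation is obtained by integrating ordinary differential equations and is not given in closed form. It mixes thrust and angular velocity, so it does not preserve input bounds. We have not determined the structure of $A$ under Assumption 1 alone.

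## Appendix

### Proof of Lemma 1

*Item i).* The field $X$ is locally Lipschitz, and smooth off $\{v=0\}$. On that set it gives $\dot v=\vec g\ne0$, so an orbit meets the set only at isolated times.

The difference $z$ of two nearby orbits solves a linear equation $\dot z=J(t)z$ with $J$ locally bounded. When both initial points tend to $q$, one can take $J(t)\to DX(\phi^tq)$ at all but those isolated times. Dominated convergence and Gronwall's inequality show that $D\phi^t(q)$ exists, solves the variational equation, and is continuous in $(t,q)$.

By (5), $L_X\eta=-N_w\eta$ off $\{v=0\}$. Along a solution $z$ of the variational equation, therefore, $\frac d{dt}\eta(z)=-N_w\eta(z)$ almost everywhere. Hence $\xi$ is preserved.

*Item ii).* Sufficiency follows because the admissible planes are $X+\xi$ and $\bar X+\xi$.

Conversely, an equivalence $\Phi$ preserves $\xi$, and $Y:=D\Phi\,X-\bar X\circ\Phi$ takes values in $\xi$. Let $\bar\phi^t$ be the flow of $\bar X$, and define locally the $C^1$ map $\Psi(t,q):=\bar\phi^{-t}\Phi\phi^t(q)$. Each $\Psi(t,\cdot)$ preserves $\xi$, and $\partial_t\Psi\in\xi$. Thus $\Psi^*\eta=a\eta$ for a continuous function $a(t,q)$.

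For $C^1$ maps, $d\Psi^*\eta=\Psi^*d\eta$ in the sense of distributions. Differentiating $\Psi^*\eta\wedge\eta=0$ gives $\Psi^*d\eta\wedge\eta=a\,\eta\wedge d\eta$, and hence

$$\Psi^*(\eta\wedge d\eta)=a^2\,\eta\wedge d\eta.$$

The right side contains no $dt$. Contracting with $\partial_t$ at $t=0$ gives $\iota_Y(\eta\wedge d\eta)=0$, so $Y=0$.

*Item iii).* We have $DF(\delta x,\delta t)=D\phi^t(\delta x+\delta t\,X)$. This map is invertible, and by item i) its value lies in $\xi$ exactly when $\eta(\delta x)+H(x)\delta t=0$. Finally, (5) gives

$$\lambda\wedge d\lambda=(H\,d\eta+\eta\wedge dH)|_\Sigma\wedge dt=\big(\iota_X(\eta\wedge d\eta)\big)|_\Sigma\wedge dt,$$

which is nonzero by transversality. ∎

### Proof of Theorem 1

*Item i).* By (4), $X=0$ is equivalent to

$$N=g\sin\theta,\qquad N_u=0,\qquad g\cos\theta+uN_w=0. \tag{10}$$

At a trim, take $\dot u$ and $\dot\theta$ as inputs and denote deviations by tildes. With $y:=\tilde w+u\tilde\theta$, where $u$ has its trim value, the linearization of (2) is

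$$\dot y=-N_w\,y-N_u\,\tilde u+(g\cos\theta+uN_w)\,\tilde\theta.$$

It is controllable exactly when the last two coefficients are not both zero.

*Item ii).* Choose a small smooth disc $\Sigma$ through $q$, transverse to $X$ and not tangent to $\xi$. Write $\eta|_\Sigma=a\,dy$ with $a\ne0$, and put $K:=H|_\Sigma/a$. By Lemma 1 iii), $dy+K\,dt$ is a contact form, so $dy\wedge dK\ne0$. In the $C^1$ coordinates $(t,y,K)$,

$$X=\partial_t,\qquad \xi=\ker(dy+K\,dt).$$

This model is preserved by translations of $(t,y)$ and by multiplication of $(y,K)$ by a nonzero constant. It therefore has at most two germs, according as $K=0$ or $K\ne0$. The sphere realizes both at $W=0$, with $\sin\vartheta=0$ and $\sin\vartheta\ne0$ respectively. Lemma 1 ii) concludes.

*Item iii).* We have seen that $X\ne0$ when $v=0$. At a zero of $X$, Euler's identity and (10) give $wN_w=2g\sin\theta$. Multiplying the last equation of (10) by $w/(gr)$ yields

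$$\sin\alpha\cos\theta+2\cos\alpha\sin\theta=0,$$

that is, $3\sin\gamma=\sin(\alpha-\theta)$. Hence $|\sin\gamma|\le1/3$.

For equality, let $\alpha=\arctan\sqrt2$ and $\theta=\alpha+\pi/2$. Take $c_L\equiv0$ and any $c_D>0$ with $c_D'/c_D=\cot\alpha$ at this angle. Then $N_u=r(2h\cos\alpha-h'\sin\alpha)=0$. Choose $r$ with $r^2h=g\sin\theta$. It follows that $uN_w=2g\sin\theta\cot\alpha=-g\cos\theta$, so (10) holds, and $\sin\gamma=\cos2\alpha=-1/3$. ∎

### Proof of Theorem 2

*Step 1: a path to the sphere.* Since $c_D>0$, we have $h(\pi/2)>0>h(-\pi/2)$. So one zero of $h$ lies in $(-\pi/2,\pi/2)$ and the other in $(\pi/2,3\pi/2)$. Choose a smooth $\psi:\mathbb R\to\mathbb R$, with $\psi'>0$ and $\psi(\alpha+2\pi)=\psi(\alpha)+2\pi$, that fixes $\pm\pi/2$ and sends these zeros to $0$ and $\pi$. Then $h=\ell\sin\psi$ with $\ell$ smooth and positive. For $s\in[0,1]$, put

$$\psi_s:=(1-s)\psi+s\alpha,\qquad \ell_s:=(1-s)\ell+sc,\qquad h_s:=\ell_s\sin\psi_s.$$

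The subscript $s$ will denote objects associated with $h_s$. Thus $s=0$ is the aircraft and $s=1$ is the sphere. Note that $\cos\psi_s$ has the sign of $\cos\alpha$.

*Step 2: a transverse torus.* Let $V_s:=\ln r+C\cos^2\psi_s(\alpha)$, with $C>0$. By (6),

$$X_sV_s=-r(d_s+Ce_s)+O(1/r),$$

uniformly in $s$ and the angles, where

$$d_s:=h_s\sin\alpha+h_s'\cos\alpha,\qquad e_s:=2\ell_s\psi_s'\sin^2\psi_s\cos\psi_s\cos\alpha\ge0.$$

The function $e_s$ vanishes in two cases. If $\cos\alpha=0$, then $d_s=\ell_s>0$. If $\sin\psi_s=0$, then $d_s=\ell_s\psi_s'\cos\psi_s\cos\alpha>0$. By compactness, we can fix $C$ so that $d_s+Ce_s$ has a positive lower bound. There are then $b$ and $\epsilon>0$, independent of $s$, such that

$$X_s\big(e^{-V_s}\big)\ge\epsilon\quad\text{on }\{V_s\ge b\}. \tag{11}$$

The torus $\Sigma_s:=\{V_s=b\}$ is transverse to $X_s$. It is parametrized by $x=(\theta,\alpha)\in\mathbb T^2$, smoothly in $s$. By (11), the compact region that it bounds is forward invariant, and every forward orbit enters this region. Also by (11), a backward orbit starting on or outside $\Sigma_s$ reaches infinity within the time $t_0:=e^{-b}/\epsilon$.

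Consequently, $A_s$ consists of the points whose whole orbit stays in that region, and it is compact and invariant. Every other orbit crosses $\Sigma_s$ exactly once. The map $F_s$ of Lemma 1 iii) is therefore a $C^1$ diffeomorphism from an open set $U_s$ onto $M\setminus A_s$, with

$$\mathbb T^2\times[0,\infty)\subset U_s\subset\mathbb T^2\times(-t_0,\infty).$$

It carries $\partial_t$ to $X_s$ and $\ker\lambda_s$ to $\xi$. The $\lambda_s$ form a smooth family of $t$-independent contact forms on $\mathbb T^2\times\mathbb R$.

*Step 3: Gray's argument.* Since $d\lambda_s$ is nondegenerate on $\ker\lambda_s$, there is a unique field $Y_s\in\ker\lambda_s$ such that $\partial_s\lambda_s+\iota_{Y_s}d\lambda_s$ vanishes on $\ker\lambda_s$. It is smooth and independent of $t$, hence bounded. Its flow $\Psi_s$ thus exists for $s\in[0,1]$ and commutes with translations in $t$.

The derivative $\frac d{ds}\Psi_s^*\lambda_s=\Psi_s^*(\partial_s\lambda_s+\iota_{Y_s}d\lambda_s)$ is a multiple of $\Psi_s^*\lambda_s$. So $\Psi_1$ carries $\ker\lambda_0$ to $\ker\lambda_1$. It has the form

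$$\Psi_1(x,t)=(\varphi(x),\,t+a(x)),$$

with $a$ bounded. After composing with a translation in $t$, we may assume $a\ge t_0$. Then $\Psi_1(U_0)\subset U_1$, and

$$\Phi:=F_1\circ\Psi_1\circ F_0^{-1}$$

is a $C^1$ diffeomorphism from $M\setminus A$ onto an open subset of $M\setminus A_1$. It preserves $\xi$ and carries $X$ to $\bar X$, so it is a spherical equivalence.

Finally, $\bar X$ has velocity component $f(W)$. The circle $\{W=W_\infty\}$ is therefore compact and invariant, and lies in $A_1$. ∎

### Proof of Theorem 3

Put $P:=rk\sin\alpha\cos\alpha$. For $r>0$, Eq. (6) becomes

$$\dot\alpha=\frac gr\sin\gamma+P,\qquad \dot\gamma=\frac gr\sin\gamma+\mu P,\qquad \dot\theta=-(1-\mu)P, \tag{12}$$

and $\dot r=-g\cos\gamma-r^2k(1+\mu\cos^2\alpha)$. We use three facts.

(a) Reversing the signs of all angles replaces $k(\alpha)$ by $k(-\alpha)$. This preserves Assumption 2 and $\Delta$, and exchanges $w$ with $-w$.

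(b) If $\sin\gamma=0$ and $\alpha$ is a multiple of $\pi/2$, then the angles remain constant while $r>0$, and $\dot r=-g\cos\gamma-kr^2$. For $\gamma=0$, the orbit reaches $v=0$ in finite time.

(c) Along any orbit, let $p(t):=\exp\int_0^tN_w$. By (5), $E:=pH$ is constant. By (4) and Euler's identity, $D:=pw$ satisfies

$$\dot D=p\,(g\sin\theta+N)=E+2rk\,D. \tag{13}$$

Thus $D\exp(-2\int_0^trk)$ is monotone. Along an orbit in $A$, either $w\ge0$ for all sufficiently negative times, or $w\le0$ for all such times.

*Item i).* We first construct a continuous, piecewise smooth, periodic function $G(\alpha)$ with $G(0)=0$.

On each of the two quadrants where $P>0$, let $G'=-|\mu|-a$, with the constant $a\ge0$ chosen so that $G$ decreases by $\Delta$. On each of the other two, let $G'=\mu_++a(1-\mu_+)$, where $\mu_+=\max(\mu,0)$, with $a\in[0,1)$ chosen so that $G$ increases by $\Delta$. These choices are possible because $\int_Q|\mu|\le\Delta<\pi/2$. They give

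$$-\Delta\le G\le0,\qquad G'\le1,\qquad (\mu-G')P\ge0.$$

While $r>0$ and $\gamma\in[0,\pi]$, Eq. (12) gives, almost everywhere,

$$\frac d{dt}\big(\gamma-G(\alpha)\big)=(1-G')\frac gr\sin\gamma+(\mu-G')P\ge0.$$

By (a), a mirror statement holds for $\gamma\in[-\pi,0]$. Hence, on any time interval $[t_1,t_2]$ on which $r>0$ and $|\gamma|<\pi$,

$$|\gamma(t_1)|\le|\gamma(t_2)|+\Delta. \tag{14}$$

If $\gamma$ vanishes in the interval, this follows by applying the monotonicity up to its first zero.

Suppose now that an orbit in $A$ has $r>0$ and $|\gamma|<\pi-\Delta$ at $t=0$. Put $\gamma_1:=|\gamma(0)|+\Delta<\pi$. Going backward, (14) keeps $|\gamma|\le\gamma_1$ as long as $r>0$. The orbit cannot reach $v=0$ backward: there $\dot v=\vec g$, so just after that instant $\gamma$ would be close to $\pi$.

The backward limit set $\Lambda$ is therefore a nonempty compact invariant subset of $\{|\gamma|\le\gamma_1\}\cup\{v=0\}$. For the same reason as before, it contains no point with $v=0$. By (a) and (c), we may assume $w\ge0$ on $\Lambda$. Then $\alpha\in[0,\pi]$, $\gamma\in(-\pi,\pi)$ and $\theta=\gamma-\alpha$ are continuous real-valued functions on $\Lambda$.

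By (b), $\Lambda$ has no point with $\gamma=0$ and $P=0$. At a point of $\Lambda$ with $\alpha\in\{0,\pi\}$, the angle $\alpha$ would be extremal along the orbit. Then $\dot\alpha=0$, so $\gamma=0$, which is excluded. Hence $0<\alpha<\pi$ on $\Lambda$.

At an extremum of $\theta$ on $\Lambda$ we have $P=0$. Thus $\alpha=\pi/2$, $\gamma\ne0$, and

$$\ddot\theta=(1-\mu)\,kg\sin\gamma.$$

So $\gamma<0$ at a maximum and $\gamma>0$ at a minimum. This gives $\max_\Lambda\theta<-\pi/2<\min_\Lambda\theta$, a contradiction.

Finally, an orbit through $v=0$ has $\gamma$ close to $0$ just before that instant, so it is not in $A$ either. This proves item i). From now on we take $\gamma\in[\pi-\Delta,\pi+\Delta]$ on $A$.

*Item ii).* Consider an orbit in $A$. By (a), (c) and a time shift, assume $w\ge0$ for $t\le0$. Take $\alpha\in[0,\pi]$ and $\theta=\gamma-\alpha\in[-\Delta,\pi+\Delta]$. We claim that $\theta\in[0,\pi]$ for all $t\le0$.

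Whenever $\theta>\pi$, we have $\alpha<\Delta<\pi/2$, and so $\dot\theta\le0$. If this happens at some $t\le0$, then $\theta$ converges backward monotonically to a limit $\theta_\infty\in(\pi,\pi+\Delta]$. On the backward limit set, $\dot\theta=0$ forces $\alpha\equiv0$. Then $\dot\alpha=0$ forces $\sin\theta_\infty=0$, which is impossible.

Similarly, whenever $\theta<0$, we have $\alpha>\pi-\Delta$ and $\dot\theta\ge0$. The backward limit would lie in $[-\Delta,0)$, with $\alpha\equiv\pi$ on the limit set, and the same contradiction follows. This proves the claim.

For $t\le0$, both $g\sin\theta$ and $N=rkw$ are thus nonnegative. By (13),

$$\dot D=p\,(g\sin\theta+N)\ge p\,|g\sin\theta-N|=|E|.$$

Since $D\ge0$ on $(-\infty,0]$, this forces $E=0$. Hence $H=0$ along the orbit.

*Item iii).* On $A$, item ii) and (4) give

$$\dot w=uN_u=rk(1-\mu)\cos^2\alpha\;w.$$

So $w$ keeps its sign and $|w|$ is nondecreasing. If $w$ is constant along an orbit in $A$, then $\alpha$ is a constant multiple of $\pi/2$. In that case $\gamma=\pi$ and $\dot r=g-kr^2$. The only solution that stays in a compact subset of $(0,\infty)$ for all time is the constant one, so the orbit is one of the four points $q_\alpha$. As every zero of $X$ lies in $A$, these are all the zeros.

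Along any other orbit in $A$, the function $w$ is monotone and nonconstant, and it is constant on each limit set. Each limit set is connected, so it is a single $q_\alpha$. Only $q_{\pi/2}$ has $w>0$, and only $q_{-\pi/2}$ has $w<0$. The orbit therefore runs from $q_0$ or $q_\pi$ to $q_{\pm\pi/2}$, the sign being that of $w$.

Linearize at $q_\alpha$, and put $\nu:=\sqrt{gk(\alpha)}$. The $r$-direction has eigenvalue $-2\nu$, and (12) gives

$$\dot{\tilde\gamma}=-\nu\tilde\gamma+\nu\mu\cos(2\alpha)\,\tilde\alpha,\qquad \dot{\tilde\alpha}=-\nu\tilde\gamma+\nu\cos(2\alpha)\,\tilde\alpha.$$

Since $\mu(0)=\mu(\pi)=0$, the spectra are

$$\nu\{1,-1,-2\}\ \text{ at }q_0,\,q_\pi,\qquad \nu\{-1+\sqrt\mu,\,-1-\sqrt\mu,\,-2\}\ \text{ at }q_{\pm\pi/2}. \tag{15}$$

Thus $q_0$ and $q_\pi$ are hyperbolic, each with a one-dimensional unstable manifold whose tangent has $\tilde\alpha\ne0$. Each manifold has one branch in $\{w>0\}$ and one in $\{w<0\}$, and all four branches belong to $A$ by definition. Hence $A$ is exactly the closed curve through $q_0,q_{\pi/2},q_\pi,q_{-\pi/2}$ formed by these branches. It is simple because distinct orbits are disjoint. ∎

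### Proof of Proposition 1

*Item i).* By Lemma 1 ii), an equivalence is a local $C^1$ conjugacy of the flows, so it preserves the spectra at zeros. By (15) with $k\equiv c$, the spectra of the sphere are $\sqrt{gc}\{1,-1,-2\}$ and $\sqrt{gc}\{-1,-1,-2\}$.

Since $\mu<1$, the points $q_{\pm\pi/2}$ are sinks and must match the second spectrum. The saddles $q_0,q_\pi$ must match the first. Comparing traces gives $k=c$ at all four angles. Comparing eigenvalues then gives $\mu(\pm\pi/2)=0$.

*Item ii).* The control distribution is $\mathbb RZ\oplus\mathcal V$, where $Z=n\cdot\partial_v$ and $\mathcal V$ is tangent to $\mathbb S^2$. Modulo this distribution, the bracket of two sections $a_iZ+Y_i$, with $Y_i\in\mathcal V$, is $(a_2Y_1-a_1Y_2)\cdot\partial_v$. For independent sections it vanishes only if $a_1=a_2=0$. So $\mathcal V$ is the only involutive rank-two subdistribution, and a $C^2$ equivalence preserves it. Locally, then, $W=\varphi(v)$ for a diffeomorphism $\varphi$.

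Fix $v$, and put $b:=D\varphi(v)^{-1}f(\varphi(v))-\vec g$. Matching the admissible accelerations gives

$$b+k(\alpha)|v|v\in\mathbb Rn$$

for all $n$ in an open set. Thus $b$ lies in all the planes $\operatorname{span}(v,n)$, so it is parallel to $v$. Since $n$ is not parallel to $v$, we get $b=-k(\alpha)|v|v$ for all these $n$. Hence $k$ is locally constant. ∎

### Proof of Proposition 2

The function $k$ is even, so consider $\alpha\in[0,40^\circ]$, first without the cutoff. From (7),

$$0\le B\le1.6\sin^2\alpha<0.662,\qquad 0\le B'\le3.2\,\alpha.$$

With $y:=\bar\alpha^2-\alpha^2$, we have $\tanh(28y)<0.78$, and so

$$-\sigma_L'=56\,\alpha\,(1-\tanh28y)\,\sigma_L\ge12\,\alpha\,\sigma_L.$$

Also $|\sigma_D'|\le6|\sigma_L'|$, because $167/28<6$, $\cosh(28y)\le\cosh(167y)$, and $\sigma_D$ has the larger denominator. Therefore

$$k'\le|\sigma_L'|\,(-3.6-B+0.27+6B)\le0.$$

At $40^\circ$ we have $\sigma_D\le\sigma_L$, so $k-1.914$ is positive there, and hence on the whole interval.

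After the cutoff, $k$ is thus nonincreasing in $|\alpha|$, from $k(0)=5.514$ to the constant value $1.914$ for $|\alpha|\ge40^\circ$. In particular $k>0$, $k'(\pm\pi/2)=0$ and $\mu\le0$. Integration by parts gives

$$\Delta=\int_0^{40^\circ}\ln\frac{k(\alpha)}{1.914}\;d(\tan\alpha).$$

Evaluating (7), with angles in radians,

$$3.7<k(0.2)<3.8,\qquad k(0.25)<2.72,\qquad k(0.3)<2.12,\qquad k(0.35)<1.95.$$

The upper Riemann sum for this partition yields

$$\Delta<0.215+0.037+0.020+0.006+0.009=0.287,$$

which is less than $17^\circ$.

By (9), the level trims at speed $r$ solve $k\tan\alpha=g/r^2$. The left side is $0$ at $\alpha=0$, exceeds $0.75$ at $0.2$, is below $0.66$ at $0.3$, and tends to infinity at $\pi/2$. So it takes every value in $(0.66,0.75)$ at least three times.

Finally, $k(0)\ne k(\pi/2)$, and Proposition 1 i) excludes an equivalence on all of $M$. ∎

### Proof of Proposition 3

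An equivalence maps trims to trims. By Theorem 2, $\Phi\circ q_e=(W_e,\vartheta_e)$ is a path of trims of the sphere along which $f(W_e)\ne0$. Its thrust is therefore nonzero and has constant sign.

Approximate $W_e$ uniformly by a smooth path $\widetilde W$ with the same endpoints, constant near each endpoint and extended by constants. Put $W_r(t):=\widetilde W(t/t_1)$, and define $(\tau_r,\vartheta_r)$ by

$$\tau_r\,n(\vartheta_r)=\dot W_r-f(W_r),$$

with $\tau_r$ of that same sign. For a close approximation and large $t_1$, this is a $C^1$ solution of (3). It is uniformly close to $\Phi(q_e(t/t_1))$ and has a uniformly small time derivative. In particular, it stays in a compact subset of the open image of $\Phi$.

Let $q_r$ be its preimage. The inputs of (1) are continuous functions of $(q,\dot q)$, and equal $(T_e,0)$ at $(q_e,0)$. Items i) and ii) follow.

Near the reference, the right side of the first equation in (8) is bounded away from zero, so the law is well defined. With $e:=W-W_r$, the closed loop satisfies

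$$\dot e=-e+\tau\big(n(\vartheta)-n(\vartheta_d)\big),\qquad \frac d{dt}(\vartheta-\vartheta_d)=-(\vartheta-\vartheta_d).$$

Since $\tau$ is bounded near the reference, this cascade is locally exponentially stable. The map $\Phi$ is bi-Lipschitz on a compact neighborhood of $q_r$, so the same holds in the physical variables. ∎
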